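# A Short Utility Proof for Locally Private Logistic Regression with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ono and Minami bound the excess risk of the last iterate of stochastic gradient descent when the gradients are perturbed for privacy and biased by missing values. We give a short proof of their bound, with the same constants. We minimize both sides of the standard one-step inequality over the comparison point, and the result telescopes. The proof needs no suffix averages, no auxiliary sequence and no optimality conditions. A variant of it removes the logarithm from the bias term.

**Keywords:** missing data, local differential privacy, stochastic gradient descent, last iterate

## 1. Introduction

Under local differential privacy (LDP), a logistic model can be fitted by stochastic gradient descent (SGD). Each user sends a randomized gradient, and an aggregator updates the regressor. Randomization adds variance, and missing values add bias. The main theorem of Ono and Minami [7, Theorem 1] accounts for both effects in one bound on the excess risk of the final regressor.

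The difficulty is that the textbook analysis of SGD controls an average of the iterates, while the protocol returns the last one. Known arguments close this gap by a recursion on suffix averages [7], [10], by a weighted sequence of comparison points [5], [11], or by an analysis of the proximal points of a Moreau envelope [2].

Our potential is also a Moreau envelope, and we do not claim that choice as new. Our observation is that its recursion needs only the trivial fact that *a minimum is at most the value at the current iterate*. Given the textbook one-step inequality, the recursion then takes one line, Eq. (7) below.

Section 2 fixes the setting. Section 3 proves the theorem and then, separately, sharpens its bias term. Section 4 compares the proof with earlier ones.

## 2. Problem Formulation

The users hold i.i.d. records $(x_i,y_i)\in[-1,1]\times\{0,1\}$ with $\Pr(y_i=1\mid x_i)=\sigma(\langle\beta^*,x_i'\rangle)$. Here $\sigma$ is the logistic function, $x_i'=(1,x_i)$, and $\beta^*$ lies in the ball $\mathbb B_{\sqrt2}$ of radius $\sqrt2$ about the origin. Let $\mathcal L_{\mathrm{CE}}$ be the population cross entropy. The excess risk

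$$f(\beta)=\mathcal L_{\mathrm{CE}}(\beta)-\mathcal L_{\mathrm{CE}}(\beta^*)$$

is convex, differentiable and nonnegative, and $f(\beta^*)=0$.

Let $\mathcal B$ be a compact convex set that contains $\beta^*$ and has diameter at most $D$. In [7], it is $\mathbb B_{\sqrt2}$. Starting from $\beta^{(0)}\in\mathcal B$, the aggregator computes

$$\beta^{(i)}=\Pi_{\mathcal B}\big(\beta^{(i-1)}-\eta_i\tilde{\mathbf g}_i\big),\qquad \eta_i=c/\sqrt i,\tag{1}$$

where $c>0$, $\Pi_{\mathcal B}$ is the Euclidean projection, and $\tilde{\mathbf g}_i$ is the report of user $i$.

Write $\mathbb E_i$ for the expectation over round $i$ with the earlier rounds fixed. The gradient of the loss on a fresh, complete record has mean $\nabla f(\beta^{(i-1)})$, so the assumptions of [7] on the reports read

$$\|\tilde{\mathbf g}_i\|\le B,\qquad \big\|\mathbb E_i[\tilde{\mathbf g}_i]-\nabla f(\beta^{(i-1)})\big\|\le b.\tag{2}$$

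As in the proof of [7], whose Lemma 1 uses $\tilde{\mathbf g}_{n+1}$, these bounds also apply to a report made at the output $\beta^{(n)}$. From that extra round we need only the consequence

$$\|\nabla f(\beta^{(n)})\|\le B+b.\tag{3}$$

This is automatic for both algorithms of [7], where $B\ge\sqrt2\ge\|\nabla f\|$. The statement in [7] lists only $i\le n$, but Section 3.1 shows that the bound is false without a condition at $\beta^{(n)}$.

## 3. Utility Analysis

**Theorem 1** (Ono and Minami [7])**.** *Let $\mathcal B=\mathbb B_{\sqrt2}$ and $n\ge1$. Assume (2) for $i\le n$, and (3). Then*

$$\mathbb E\big[f(\beta^{(n)})\big]\le\Big(\frac{D^2}{c}+cB^2\Big)\frac{2+\log n}{\sqrt n}+bD\log(n+1).\tag{4}$$

*For $n\ge2$, the same holds for every $\mathcal B$ as in Section 2.*

Following [7], we call the two summands the variance term and the bias term. We assume $n\ge2$ here and check $n=1$ directly in Section 3.1. Put

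$$m=\Big\lfloor\frac{n+1}{3}\Big\rfloor,\qquad \delta=\frac{D^2/c+cB^2}{\sqrt n}+bD.$$

Counting backward from the output, define for $j=2,\dots,m+1$

$$W_j=\min_{z\in\mathcal B}\Big\{jf(z)+\frac{\|\beta^{(i)}-z\|^2}{2\eta_i}\Big\},\qquad\text{where } i=n+2-j.$$

**Lemma 1.** *For $2\le j\le m$,*

$$\frac{\mathbb E[W_j]}{j}\le\frac{\mathbb E[W_{j+1}]}{j+1}+\frac\delta j.$$

*Proof.* Let $i=n+2-j$ and $u=\beta^{(i-1)}$, and fix $z\in\mathcal B$. Projection does not increase the distance to $z$, so

$$\mathbb E_i\|\beta^{(i)}-z\|^2\le\|u-z\|^2-2\eta_i\langle\mathbb E_i[\tilde{\mathbf g}_i],u-z\rangle+\eta_i^2B^2.\tag{5}$$

By (2) and convexity, the inner product is at least $f(u)-f(z)-bD$. Divide by $2\eta_i$. Since $1/\eta_i-1/\eta_{i-1}\le1/(c\sqrt i)$ and $2\sqrt i\ge\sqrt n$, we obtain the standard one-step inequality

$$\frac{\mathbb E_i\|\beta^{(i)}-z\|^2}{2\eta_i}\le\frac{\|u-z\|^2}{2\eta_{i-1}}+f(z)-f(u)+\delta.\tag{6}$$

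Add $jf(z)$ to both sides. The left side is then at least $\mathbb E_i[W_j]$, and minimizing the right side over $z$ gives

$$\mathbb E_i[W_j]\le W_{j+1}-f(u)+\delta\le\frac{j}{j+1}W_{j+1}+\delta.\tag{7}$$

The second inequality holds because the choice $z=u$ shows $W_{j+1}\le(j+1)f(u)$. Divide by $j$ and take expectations. □

*Proof of Theorem 1 for $n\ge2$.* Let $z\in\mathcal B$ and $r=\|\beta^{(n)}-z\|$. By convexity and (3),

$$f(\beta^{(n)})-f(z)\le Br+bD\le\frac{r^2}{4\eta_n}+\eta_nB^2+bD.\tag{8}$$

Hence $f(\beta^{(n)})\le W_2/2+\delta$. At the other end, the choice $z=\beta^*$ gives $W_{m+1}\le D^2\sqrt n/(2c)$. Summing Lemma 1,

$$\mathbb E\big[f(\beta^{(n)})\big]\le\frac{D^2\sqrt n}{2c(m+1)}+\delta\sum_{j=1}^m\frac1j\le\frac{3D^2}{2c\sqrt n}+\delta\log(n+1),\tag{9}$$

because $m+1\ge n/3$ and $1+\log m\le\log(3m)\le\log(n+1)$. Finally, $\frac32+\log(n+1)\le2+\log n$ for $n\ge2$, so (9) implies (4). □

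This argument applies unchanged to any differentiable convex objective, in any dimension.

### 3.1 Boundary Cases

**The case $n=1$.** Let $\mathcal B=\mathbb B_{\sqrt2}$ and $\phi(t)=f(\beta^*+t(\beta^{(1)}-\beta^*))$, so that $\phi(0)=\phi'(0)=0$. On the ball we have $|\langle\beta,x'\rangle|\le2$, and $\frac1{10}\le\sigma'\le\frac14$ on $[-2,2]$. Thus $a\le\phi''\le\frac52a$ on $[0,1]$, where $a=\frac1{10}\mathbb E_x[\langle\beta^{(1)}-\beta^*,x'\rangle^2]$. It follows that

$$\phi(1)-\tfrac12\phi'(1)=\int_0^1\big(\tfrac12-t\big)\phi''(t)\,dt\le\tfrac3{16}a\le\tfrac3{16}\phi'(1).$$

By (3), $f(\beta^{(1)})\le\frac{11}{16}(B+b)D$. Since $\frac{11}{16}<\log2$ and $2BD\le D^2/c+cB^2$, we get (4). This completes the proof of Theorem 1. □

**The qualifications in Theorem 1 are needed.** Take $x\equiv0$ and $\beta^*=0$. Then $f(\beta)=\log\cosh(\beta_0/2)$ and $\|\nabla f\|<\frac12$.

(i) Condition (3) cannot be dropped. On $\mathbb B_{\sqrt2}$, start at $0$, report $0$ in the rounds $i<n$, and report $(\pm\sqrt n/c,0)$ with a fair sign in round $n$. Then (2) holds for $i\le n$ with $B=\sqrt n/c$ and any $b>0$. The excess risk is $\log\cosh\frac12$, but the right side of (4) tends to $0$ as $c\to\infty$ and $b\to0$.

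(ii) The case $n=1$ fails on large sets. Let $\mathcal B$ be the segment from $0$ to $\beta^{(0)}=(D,0)$, and let every report be $0$. We may take $B=0$ and $b=\frac12$. For every $n$, the excess risk is at least $bD-\log2$. This violates (4) for $n=1$, $D=5$ and large $c$.

### 3.2 Bias Terms

The bias term in (4) grows with $n$. Since the potential lets us choose the comparison point freely, we can remove this growth. This subsection is not used in the proof of Theorem 1.

**Theorem 2.** *Let $n\ge2$, assume (2) and (3), and let $v_n$ be the variance term in (4). Then*

$$\mathbb E\big[f(\beta^{(n)})\big]\le\big(\sqrt{v_n}+\sqrt{bD}\big)^2.$$

The bound tends to $bD$ as $n\to\infty$. Example (ii) with large $D$ shows that, for general $\mathcal B$, no smaller multiple of $bD$ is possible.

*Proof.* Fix $\theta\in(0,1)$, and put $\tau=bD/\theta$ and $F=(1-\theta)\max\{f-\tau,0\}$. We claim that for all $u,z\in\mathcal B$ there is $z'\in\mathcal B$ such that

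$$F(z')\le F(z),\qquad\|u-z'\|\le\|u-z\|,\qquad\langle\mathbf g,u-z'\rangle\ge F(u)-F(z)\tag{10}$$

for every $\mathbf g$ with $\|\mathbf g-\nabla f(u)\|\le b$.

If $F(u)\le F(z)$, take $z'=u$. Otherwise $\ell=\max\{f(z),\tau\}$ is less than $f(u)$. Let $t=1-\ell/f(u)$, and let $z'$ be whichever of $z$ and $u+t(\beta^*-u)$ is nearer to $u$. By convexity $f(z')\le\ell$, so the first two inequalities hold. Moreover, $b\|u-z'\|\le tbD=t\theta\tau\le\theta(f(u)-\ell)$. Therefore

$$\langle\mathbf g,u-z'\rangle\ge f(u)-f(z')-b\|u-z'\|\ge(1-\theta)(f(u)-\ell)=F(u)-F(z),$$

which proves the claim.

Now define $W_j$ with $F$ in place of $f$, and delete $bD$ from $\delta$. Applying (5) at $z'$ and using (10), we get, for every $z\in\mathcal B$,

$$\mathbb E_i[W_j]\le(j+1)F(z)+\frac{\|u-z\|^2}{2\eta_{i-1}}-F(u)+\delta.$$

So (7) and Lemma 1 hold for $F$. By (3), some $\mathbf g$ of norm at most $B$ lies within $b$ of $\nabla f(\beta^{(n)})$. Then (10) gives $F(\beta^{(n)})-F(z)\le B\|\beta^{(n)}-z\|$, which is (8) without $bD$. As $F(\beta^*)=0$, the computation (9) yields $\mathbb E[F(\beta^{(n)})]\le v_n$. Hence

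$$\mathbb E\big[f(\beta^{(n)})\big]\le\frac{bD}{\theta}+\frac{v_n}{1-\theta}.$$

Take the infimum over $\theta$. □

## 4. Related Work

For $b=0$, Theorem 1 is, up to an index shift, Theorem 2 of Shamir and Zhang [10]. The idea of using an iterate as the comparison point comes from that paper and from Zhang [12], and our choice $z=u$ is an instance of it. Inequality (6) is the standard estimate of Zinkevich [13] with a bias term added.

The proofs in [7] and [10] sum the one-step inequality over every suffix of the run. They then derive a recursion between suffix averages, sum that recursion, and bound the full average separately. Compact forms of this argument are given by Orabona [8] and by Beretta et al. [1, Appendix B.2]. These still have two nested summations, whereas (7) involves a single round and is summed once. We also note that Eq. (26) of [7] omits the bias $bD$ of the full average. Restoring it gives $bD\sum_{j\le n}1/j$, which exceeds the stated bias term. We reach $bD\log(n+1)$ by using only the last third of the run.

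Zamani and Glineur [11] introduced a moving comparison point, built as a weighted average of the iterates, and Liu and Zhou [5] extended the method to stochastic gradients. There the weights are chosen so that all intermediate function values cancel after Jensen's inequality. Our proof constructs no such sequence.

The closest work is that of Condat and Richtárik [2]. Their potential is the Moreau envelope with a parameter that shrinks toward the horizon, and our $W_j/j$ is such an envelope, with parameter $j\eta_i$. The envelope also appears in Grimmer and Shen [4], as an interpretation of their induction. Ou, Paudice and Wang [9] use a time-varying envelope for almost sure rates. With a fixed parameter, it is the potential of Davis and Drusvyatskiy [3].

The analysis in [2] finds exact worst-case constants for unbiased gradients, under smoothness and a restriction on the steps. Its noiseless step combines the optimality conditions of three proximal points, six weighted convexity inequalities and a sum-of-squares identity. Its noisy step needs a further certificate. Theorem 1 does not require exact constants, so we can shrink the parameter more slowly, and the comparison $W_{j+1}\le(j+1)f(u)$ then suffices.

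An error floor of order $bD$ is classical for the best iterate of an inexact subgradient method [6]. Theorem 2 gives it for the last iterate at a finite horizon.

## 5. Conclusion

We proved the utility bound of Ono and Minami from one inequality per round and one harmonic sum. The same potential shows that the effect of bias on the last iterate does not grow with the number of users. We have not addressed whether the logarithm in the variance term is needed for the logistic loss.
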